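\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Isometric embeddings of closed surfaces into four dimensions\\ with bounded bending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encoders are often required to map a data manifold into a low-dimensional latent space with little distortion and little bending. We determine the smallest latent dimension in which all closed surfaces can be embedded with no distortion and bounded bending. Every closed connected smooth Riemannian surface has an isometric embedding into $\R^4$ of class $C^{1,1}$ which is smooth away from one prescribed point, and such embeddings uniformly approximate every smooth strictly short embedding. The regularity is optimal, since positively curved projective planes are known to have no $C^2$ isometric embedding into $\R^4$. We show that every other smooth metric on the projective plane does have one. If the curvature of the projective plane is nonnegative and has a single, nondegenerate zero, then $C^{2,1}$ is attained and $C^3$ is not. The proof uses corrugations which accumulate self-similarly at the exceptional point and absorb the normal Euler number there.
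\end{abstract}

\section{Introduction}
Dimension reduction asks for a map from a data manifold into a Euclidean \emph{latent space} of small dimension. This map has to be injective if a decoder is to invert it, and it should be isometric if latent distances are to be meaningful \cite{GAL}. Isometry alone is a weak requirement, as the highly wrinkled $C^1$ embeddings of Nash and Kuiper show \cite{Nash54,Kuiper}. Braunsmann, Rajkovi\'c, Rumpf and Wirth \cite{BRRW} therefore train encoders with a loss that penalizes both distortion and bending, and they identify its limit as a functional on $H^2$. Whether the two penalties are compatible depends on the latent dimension. For the flat Klein bottle, one of their test manifolds, they leave open whether a smooth isometric embedding needs five dimensions. Since their functional only measures second derivatives in $L^2$, it leads to the following question: \emph{in which dimension does every closed surface have an isometric embedding of finite bending?}

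Three dimensions do not suffice, because closed nonorientable surfaces do not embed there. Five suffice by a theorem of Gromov \cite[\S3.2.4]{Gromov}. In four dimensions, Tompkins \cite{Tompkins} immersed a flat Klein bottle, and Bushmelev \cite{Bushmelev} treated the embedding problem for a flat Klein bottle. A recent preprint of OpenAI \cite{OAI} shows that every closed surface has a smooth isometric \emph{immersion} into $\R^4$. For embeddings the corresponding statement is false. As Gromov and Rokhlin observed \cite[Appendix 4]{GR}, the mean curvature vector of a positively curved $C^2$ surface never vanishes, whereas by Whitney \cite{Whitney} a projective plane embedded in $\R^4$ has no nowhere vanishing normal field. The construction in \cite{OAI} carries such a field through all of its steps, so it cannot embed the projective plane for any metric.

Below two derivatives there is much more freedom. Cao and Sz\'ekelyhidi \cite{CS} give a H\"older version of the Nash--Kuiper theorem on compact manifolds, and Lewicka \cite{Lewicka} obtains $C^{1,\alpha}$ isometric immersions of discs into $\R^4$ for all $\alpha<1$. These results do not bound the bending. Finite bending can be a rigid condition: positively curved isometric surfaces of class $H^2$ in $\R^3$ are smooth \cite{HV}, although negatively curved ones may have branch points \cite{DKM}.

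In this paper we show that the answer to the above question is four. Our results, all for smooth metrics, are the following.

Every closed connected surface, including the round projective plane, has a $C^{1,1}$ isometric embedding into $\R^4$ which is smooth away from one point. The point can be prescribed, and the embedding can be found near any smooth strictly short embedding.

The embedding can be chosen more regular at that point if the curvature vanishes there. It follows that a projective plane has a $C^2$ isometric embedding into $\R^4$ if and only if its curvature is not everywhere positive. A second obstruction appears between $C^{2,1}$ and $C^3$.

For bending weights $\lambda\le1$, the infimum of the limit loss of \cite{BRRW} over embeddings of a closed connected surface into $\R^4$ is of order $\lambda$. On positively curved projective planes, our embeddings are not $H^2$-limits of $C^2$ isometric immersions.

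The proof builds on the method of \cite{OAI}. From there we take the velocity loops in the plane orthogonal to $F_y$ and $F_{yy}$, their finite expansion, the small oscillatory increments with a smoothing iteration, the preferred normal field, the use of large transverse derivatives at the turning points of a loop, and the cyclic repetition of the steps. These ideas in turn go back in part to \cite{Nash54,Nash56,Kallen,Gromov}. The main new ingredient is a corrugation with a logarithmic phase. At distance $r$ from the exceptional point, both its wavelength and its slope are proportional to $r$, so its second derivatives stay bounded. Its direction may wind around the point any number of times, and this absorbs the normal Euler number. All corrections then have to be uniform on infinitely many scales, on which the rescaled surface becomes flat. We therefore prove them from the beginning in suitable anisotropic norms. We also use global Morse functions as phases, and we show that injectivity is preserved.

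Section~\ref{sec:results} recalls the loss and states the results. Section~\ref{sec:analysis} introduces the function spaces and treats small corrections of the metric. Section~\ref{sec:corr} adds a rank-one tensor to the metric of an embedding, and Section~\ref{sec:global} proves the main theorem. Section~\ref{sec:cons} derives its consequences.

\section{Embeddings with bounded bending and no distortion}\label{sec:results}
Throughout, $(M,g)$ is a closed connected smooth Riemannian surface with Gauss curvature $K$. It need not be orientable. An \emph{embedding} is an injective $C^1$ immersion. For a map $F$ into Euclidean space we write $g_F=dF\cdot dF$ for the induced metric and $B_F$ for the second fundamental form. The map is \emph{isometric} if $g_F=g$ and \emph{strictly short} if $g-g_F$ is positive definite.

\subsection{The loss functional}
Let $\gamma(s)=(s^2-1)^2/(s^2+c^2)$ for some $c>0$, and let $\lambda>0$. Consider a finite set $\mathcal S$ of pairs $(p,q)$ with distance $0<d<\epsilon$ and geodesic midpoint $\bar p$, where $\epsilon$ is below the injectivity radius. The loss of \cite{BRRW} is
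\[
\mathcal E^{\mathcal S}[\phi]=\frac1{|\mathcal S|}\sum_{(p,q)\in\mathcal S}\left[\gamma\Big(\frac{|\phi(p)-\phi(q)|}{d}\Big)+\lambda\Big|\frac{\phi(p)-2\phi(\bar p)+\phi(q)}{(d/2)^2}\Big|^2\right].
\]
Its local limit for uniform sampling is
\[
\mathcal E[\phi]=\int_{SM}\gamma(|d\phi(v)|)+\lambda|\Hess\phi(v,v)|^2\,dv,
\]
where $dv$ is the uniform probability measure on the unit tangent bundle.

\subsection{Main results}
\begin{theorem}\label{thm:main}
Let $o\in M$, let $r$ be the distance to $o$, and let $\beta\ge0$ be such that $K=O(r^{2\beta})$. Then every smooth strictly short embedding $M\to\R^4$ is a uniform limit of isometric embeddings
\[
\phi\in C^{1,1}(M,\R^4)\cap C^\infty(M\setminus\{o\},\R^4),
\]
each of which satisfies $\partial^k\phi=O(r^{2+\beta-k})$ for all $k\ge2$ in normal coordinates at $o$.
\end{theorem}

For $\beta=0$ there is no condition on $K$ or on $o$. Strictly short embeddings always exist, since $M$ embeds smoothly into $\R^4$ and an embedding can be scaled down. For a flat Klein bottle $\beta$ is arbitrary, which gives $C^k$ embeddings for every finite $k$. The next result shows that the regularity in Theorem~\ref{thm:main} is optimal for $\beta=0$ and for $\beta=1$.

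\begin{theorem}\label{thm:rp2}
Let $M$ be the projective plane.
\begin{enumerate}
\item[(a)] There is a $C^2$ isometric embedding into $\R^4$ if and only if $K$ is not everywhere positive. In that case there is one of class $C^{2,1/2}$.
\item[(b)] If $\min K=0$, there is an isometric embedding into $\R^4$ of class $C^{2,1}$. If moreover $K$ has only one zero and $\Hess K$ is positive definite there, there is none of class $C^3$.
\item[(c)] If $K>0$, no $C^{1,1}$ isometric embedding into $\R^4$ is a strong $H^2$-limit of $C^2$ isometric immersions into $\R^4$.
\end{enumerate}
\end{theorem}

Metrics as in (b) exist, because every smooth function on the projective plane that is positive somewhere is the curvature of a metric \cite{Moser}.

\begin{corollary}\label{cor:loss}
For every $(M,g)$ there are an embedding $\phi\colon M\to\R^4$ and a constant $C$ such that $\mathcal E^{\mathcal S}[\phi]\le C(\epsilon^4+\lambda)$ for all $\epsilon$, $\lambda$ and $\mathcal S$. For $0<\lambda\le1$, the infimum of $\mathcal E$ over smooth embeddings into $\R^4$ lies between $\lambda/C$ and $C\lambda$.
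\end{corollary}

\section{Analysis of small metric corrections}\label{sec:analysis}
In Sections~\ref{sec:analysis}--\ref{sec:global} we fix $o$ and $\beta$ as in Theorem~\ref{thm:main} and set $M^\circ=M\setminus\{o\}$. The three lemmas of this section are versions on $M^\circ$ of the correction steps in \cite{OAI}.

\subsection{Preliminaries on function spaces}
After scaling $g$, normal coordinates $z$ at $o$ exist for $r=|z|<4$. In polar coordinates we have $g=dr^2+f^2d\vartheta^2$ with $f_{rr}=-Kf$, so $g_{ij}-\delta_{ij}=O(r^{2+2\beta})$. By Taylor's theorem, each derivative of this smooth difference costs at most one power of $r$.

We cover $M^\circ$ by two kinds of charts. The \emph{inner charts} are the annuli $\rho/2<r<2\rho$ for $\rho=1,\frac12,\frac14,\dots$, with coordinate $z/\rho$. The rest of $M^\circ$ is covered by finitely many relatively compact charts, for which we put $\rho=1$. When working in a chart, we divide maps into $\R^4$ by $\rho$ and symmetric $2$-tensors by $\rho^2$, and we set
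\[
\eta=\rho^{1+\beta}.
\]
The \emph{normalized components} of a map $W=(W',W'')\colon M^\circ\to\R^2\times\R^2$ are $\eta^{-2}W'$ and $\eta^{-1}W''$. Those of a symmetric $2$-tensor $h$ are $\eta^{-2}h_{ij}$. This is the von K\'arm\'an scaling of a plate with slope $\eta$. We write $\|\cdot\|_k$ for the supremum over all charts of the $C^k$ norm of the normalized components. The maps and the tensors for which all these norms are finite form spaces $\X$ and $\Y$, respectively. We call $h\in\Y$ \emph{positive} if its normalized components are uniformly positive definite.

Constants never depend on the chart. The charts have bounded overlap and uniformly smooth transitions, so the usual interpolation inequalities hold. Likewise, a partition of unity and convolution with a kernel whose moments of orders $1,\dots,n$ vanish give smoothing operators with
\begin{equation}\label{eq:smooth}
\|W-S_\ell W\|_k\le C\ell^{n-k}\|W\|_n\quad(k\le n),\qquad \|S_\ell W\|_{k+i}\le C\ell^{-i}\|W\|_k .
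\end{equation}

Fix a smooth map $F_*\colon M\to\R^4$ that equals $(z,0)$ for $r<2$. We call $F$ \emph{adapted} if $F-F_*\in\X$, and we then abbreviate $\|F-F_*\|_k$ to $\|F\|_k$. Adapted maps, extended by $F(o)=0$, have the regularity claimed in Theorem~\ref{thm:main}. An adapted immersion is \emph{curved} if $\hat B=B_F/\eta$ satisfies $|\hat B|\ge c>0$ in all charts.

The norms are chosen so that $\eta$ drops out of the equations. In an inner chart, $F=F_*+W$ has the metric $\mathrm{Id}+2\sym dW'+dW\cdot dW$. Hence $g_F-g\in\Y$, and its normalized components are polynomials in the normalized derivatives of $W$, with uniformly smooth coefficients. A normal vector $w$ of $F$ satisfies $w'=-dW^{T}w$, so the normalized components of $\eta w$ are polynomials of the same kind applied to $w$. Finally, the linearization $L_F$ of $F\mapsto g_F$ is given by
\begin{equation}\label{eq:lin}
L_F\big(\eta^2dF(\zeta^\sharp)+\eta w\big)=\eta^2\big(2\sym\nabla\zeta-2w\cdot\hat B\big)
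\end{equation}
for one-forms $\zeta$ and normal fields $w$, where $\sharp$ and $\nabla$ refer to $g_F$.

A \emph{regular operator of order $q$ near $F_0$} assigns a map or a tensor to each adapted $G$ with $\|G-F_0\|_q$ small. Its normalized components are required to be smooth functions of the position and of the normalized $q$-jet of $G-F_0$, with each derivative bounded uniformly in the chart and in any further parameters.

We will consider families indexed by a parameter $\kappa\to0$, with no continuity in $\kappa$. We write
\[
f=O_b(\alpha)\quad\text{if}\quad\|f\|_i\le C_i\,\alpha\,\kappa^{-bi}\ \text{ for all }i\ge0,
\]
and $j^kf=O_b(\alpha)$ if the same bounds hold for $\|f\|_{k+i}$. For auxiliary functions in a chart, such as $\hat B$, this notation refers to the plain $C^i$ norms.

\subsection{Small increments of the metric}
\begin{lemma}\label{lem:inc}
Let $H_*\in\Y$ be positive, let $n\ge b+3\ge6$, and put $\sigma=\kappa^{b+3}$ and $\delta=\kappa^n$. Let $F$ be a family of adapted maps and $H$ a family of tensors with
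\[
g_F\ge cg,\quad \|F\|_1\le C,\quad |\hat B|\ge c,\quad j^3F=O_b(\kappa^{-1}),\quad H=H_*+O_b(\kappa).
\]
Let $\cP(G)=g_G+\mu\cR(G)$. Here either $\mu=0$, or $\cR$ is regular of order $q$ near a fixed $F_0$ and
\[
\|F-F_0\|_q\to0,\qquad j^qF=O_b(1),\qquad 0<\mu,\delta\le\sigma^{q+1}.
\]
Then for small $\kappa$ there is $W=O_{b+3}(\delta\sigma)$ with
\[
\cP(F+W)=\cP(F)+\delta^2H+O_{b+3}\big(\delta^3\sigma^{-1}+\mu\delta^2\sigma^{-2q}\big).
\]
\end{lemma}

\begin{proof}
\emph{Choice of directions.} We have $\hat B=O_b(\kappa^{-1})$ and $|\partial\hat B|\le C\kappa^{-2}$. Cover $M^\circ$ by cells of size $\kappa^3$ in the charts, each meeting boundedly many others. Choose cutoffs $\chi=O_3(1)$ supported in the cells, whose squares sum to one. On a cell, $\hat B$ varies by $O(\kappa)$.

Call a covector $\xi$ \emph{good} if $|\xi|\ge c'$ and $|\hat B(\xi^\perp,\xi^\perp)|\ge c'$, where $\xi^\perp=(-\xi_2,\xi_1)$. Some component of $\hat B$ is a real quadratic form whose norm is bounded below. So within any bounded region, the area of the set of covectors that are not good tends to zero with $c'$, uniformly.

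On each cell we choose three linear functions $\psi_I$. Their differentials are taken from balls of fixed small radius around three covectors which, for $\eta^{-2}H_*$ at the center, have unit length and span equiangular lines. Every tensor then has the form $H'=\eta^2\sum\ell_I(H')\,d\psi_I^2$ on the cell, and $\ell_I(H_*)$ has a uniform positive lower bound. We choose the $\psi_I$ one after another, each time avoiding boundedly many sets of small area. In this way $d\psi_I$ becomes good at one point of its cell, and $d\psi_I\pm d\psi_J$ for $I\ne J$ at one point of the overlap of the two cells, if they meet. After decreasing $c'$, they are good on the whole cell or overlap.

\emph{The linearized equation.} Let $\psi$ be one of $\psi_I$, $2\psi_I$, $\psi_I\pm\psi_J$, and put $\mathcal L=e^{-i\psi/\sigma}D\cP(F)e^{i\psi/\sigma}$. We say that a linear differential operator has \emph{size} $\kappa^j$ if it maps $O_{b+1}(\alpha)$ to $O_{b+1}(\kappa^j\alpha)$. Let $v=d\psi^\perp$, and let $\nu$ be a unit normal orthogonal to $\hat B(v,v)$. Both $\nu$ and $\hat B(v,v)/|\hat B(v,v)|^2$ are $O_{b+1}(1)$. For a function $u$ and a complex tensor $h=\eta^2\hat h$, set
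\[
w=u\nu-\frac{\hat h(v,v)\,\hat B(v,v)}{2|\hat B(v,v)|^2}.
\]
Then $\hat h+2w\cdot\hat B$ vanishes on $(v,v)$, so it equals $2i\sym(d\psi\otimes\zeta)$ for a unique $\zeta$. The map $(u,h)\mapsto\zeta$ has size $\kappa^{-1}$. Define $T(u,h)=\sigma\eta^2dF(\zeta^\sharp)+\eta w$, an operator of size $1$.

By \eqref{eq:lin}, the residual $\mathcal LT(u,h)-h$ is $2\sigma\eta^2\sym\nabla\zeta$ plus the contribution of $\mu\cR$. The former has size $\sigma\kappa^{-b-2}=\kappa$ and the latter has size $\mu\sigma^{-q}\le\kappa$. Subtracting $T(0,\cdot)$ of the residual thus gains a factor $\kappa$. Finitely many repetitions give a differential operator $S_\psi$ of size $1$ such that
\begin{equation}\label{eq:S}
\mathcal LS_\psi(u,h)-h\ \text{ has size }\delta^2,\qquad S_\psi(u,0)-\eta u\nu\ \text{ has size }\kappa .
\end{equation}

\emph{The quadratic term.} For $H'=H_*+O_{b+1}(\kappa)$ put $u_I=\chi_I\sqrt{\ell_I(H')}$, where $\chi_I$ is the cutoff of the cell of $\psi_I$, and
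\[
W_1=\sqrt2\,\delta\sigma\sum_I\re\big(e^{i\psi_I/\sigma}S_{\psi_I}(u_I,0)\big).
\]
By \eqref{eq:S},
\[
dW_1\cdot dW_1=\delta^2\Big(H'+\mathcal Q(H')+\sum_\psi\re\big(e^{i\psi/\sigma}h_\psi\big)\Big).
\]
Here $\psi$ runs through the $2\psi_I$ and $\psi_I\pm\psi_J$, and $h_\psi=O_{b+1}(1)$ is supported where $d\psi$ is good. The term $\mathcal Q(H')$ is a sum of products of an operator of size $1$ and an operator of size $\kappa$, both applied to some $u_I$. Hence $\mathcal Q(H')=O_{b+1}(\kappa)$, and changing $H'$ by $O_{b+1}(\alpha)$ changes $\mathcal Q(H')$ by $O_{b+1}(\kappa\alpha)$. Finitely many steps of the iteration $H'\mapsto H-\mathcal Q(H')$ therefore achieve $H'+\mathcal Q(H')=H+O_{b+1}(\delta)$.

With this $H'$, put $W_2=-\delta^2\sum_\psi\re(e^{i\psi/\sigma}S_\psi(0,h_\psi))=O_{b+3}(\delta^2)$ and $W=W_1+W_2$. Then
\[
D\cP(F)W+dW_1\cdot dW_1=\delta^2H+O_{b+3}(\delta^3).
\]
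The remaining terms of $dW\cdot dW$ are $O_{b+3}(\delta^3/\sigma)$. If $\mu\neq0$, then $j^qW=O_{b+3}(\delta\sigma^{1-q})$, so the Taylor remainder of $\mu\cR$ is $O_{b+3}(\mu\delta^2\sigma^{-2q})$.
\end{proof}

Finitely many increments solve a perturbed metric equation to high accuracy. The numerical exponents below only serve to match the next two lemmas with each other.

\begin{lemma}\label{lem:slow}
For every curved adapted embedding $F$ there is a positive $H_*\in\Y$ with the following property. If $\cR_\tau$, $0<\tau\le1$, are regular tensor-valued operators of order $q\ge3$ near $F$, then for $\tau\to0$ there are adapted maps $G_\tau$ with $\|G_\tau-F\|_q\to0$ and
\[
\big\|g_{G_\tau}+\tau\cR_\tau(G_\tau)-g_F+\tau^{900}H_*\big\|_0=O(\tau^{907}).
\]
\end{lemma}

\begin{proof}
Since $F$ vanishes only at $o$, the map $W_0=-|F|^{2+2\beta}F$ belongs to $\X$. The tensor
\[
H_*=-L_FW_0=2|F|^{2+2\beta}g_F+(4+4\beta)|F|^{2\beta}(F\cdot dF)^2
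\]
is positive. Let $\cP(G)=g_G+\tau\cR_\tau(G)$ and $\kappa=\tau^{1/N}$, with $N$ to be chosen. Put $b_i=3+3i$ and $\delta_i^2=\tau^{1/2+i/8}$. For $0\le i\le8000$ we construct $G_i$ with $\|G_i-F\|_q\to0$, $j^qG_i=O_{b_i}(1)$ and
\[
g_F-\tau^{900}H_*-\cP(G_i)=\delta_i^2H_i,\qquad H_i=H_*+O_{b_i}(\kappa).
\]
We start with $G_0=F+\tau^{1/2}W_0$. To obtain $G_{i+1}$, apply Lemma~\ref{lem:inc} to $G_i$ with $\mu=\tau$, $\delta=\delta_i$ and $H=H_i-\tau^{1/8}H_*$. The number of steps does not depend on $N$, so we can take $N$ so large that $\sigma^{2q+1}\ge\tau^{1/8}$ in every step. Then the hypotheses of the lemma hold, and the $q$-jet of the increment is $O_{b_{i+1}}(\tau^{1/8})$. The error is $O_{b_{i+1}}(\kappa\delta_{i+1}^2)$, because $\tau^{1/4}\sigma^{-1}+\tau\sigma^{-2q}\le2\kappa\tau^{1/8}$. We take $G_\tau=G_{8000}$.
\end{proof}

\subsection{Existence of an exact solution}
\begin{lemma}\label{lem:exact}
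Let $\hat g\in g+\Y$ be a metric, let $H_*\in\Y$ be positive, and let $c_0,C_0>0$. The following holds for all sufficiently small $\kappa$. If $F$ is adapted and satisfies, with $n=150$,
\begin{gather}
\|F\|_1\le C_0,\qquad|\hat B|\ge c_0,\qquad\|F\|_3\le\kappa^{-1},\label{eq:E1}\\
\|F\|_{n+3}\le\kappa^{-40n},\qquad\|\hat g-g_F-\kappa^{2n}H_*\|_0\le\kappa^{2n+2},\label{eq:E2}
\end{gather}
then there is an adapted $F_\infty$ with $g_{F_\infty}=\hat g$ and $\|F_\infty-F\|_3\le2\kappa^5$.
\end{lemma}

\begin{proof}
We claim that for each integer $n\ge150$ there is $\bar\kappa_n>0$ with the following property. Let $\kappa\le\bar\kappa_n$ and $n'\in\{n,n+1\}$, and let $F$ satisfy \eqref{eq:E2} as well as \eqref{eq:E1} with each bound relaxed by a factor of two. Then some adapted $F^+$ satisfies \eqref{eq:E2} with $(n',\kappa^{6/5})$ in place of $(n,\kappa)$, and $\|F^+-F\|_{\lfloor n/50\rfloor}\le\kappa^5$.

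If the claim failed, there would be a family of counterexamples with $\kappa\to0$. So it suffices to treat families, with $n$ and $n'$ fixed. Smooth $F-F_*$ at length $\ell=\kappa^{43}$ and call the resulting adapted map $\tilde F$. By \eqref{eq:smooth},
\[
\|\tilde F-F\|_k\le C\kappa^{3n-43(k-3)}\quad(k\le n+3),\qquad j^3\tilde F=O_{43}(\kappa^{-1}).
\]
In particular, the metric and the second fundamental form of $\tilde F$ keep uniform lower bounds. The tensor $f=\hat g-g_{\tilde F}-\kappa^{2n}H_*$ satisfies $\|f\|_0\le C\kappa^{2n+2}$ and $f=O_{43}(1)$. Interpolating $\|f\|_k$ between the orders $0$ and $(2n+2)k$ gives $f=O_{43}(\kappa^{2n+1})$. Apply Lemma~\ref{lem:inc} to $\tilde F$ with $b=43$, $\mu=0$ and
\[
H=H_*+\kappa^{-2n}\big(f-\kappa^{12n'/5}H_*\big),
\]
and put $F^+=\tilde F+W$. The new metric error is $O(\kappa^{3n-46})$, and $3n-46>\frac65(2n'+2)$. Moreover, $\|F^+\|_{n'+3}\le C\kappa^{-1-46n'}\le\kappa^{-48n'}$. Finally, $\|F^+-F\|_k\le C\kappa^{n-46k}\le\kappa^5$ for $k\le n/50$. This proves the claim.

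We now iterate with $\kappa_0=\kappa$ and $\kappa_{i+1}=\kappa_i^{6/5}$, raising $n$ by one whenever $\kappa_{i+1}\le\bar\kappa_{n+1}$. All iterates stay within $\sum\kappa_i^5\le2\kappa^5$ of $F$ in $\|\cdot\|_3$. Thus $\hat B$ changes by $O(\kappa^4)$ in total, and the relaxed form of \eqref{eq:E1} persists. Since $n\to\infty$, the iterates converge in every norm $\|\cdot\|_k$. By \eqref{eq:E2}, the limit induces $\hat g$.
\end{proof}

\section{Corrugations accumulating at a point}\label{sec:corr}
\subsection{Phases and admissible embeddings}
A \emph{phase} is a Morse function $x$ on $M^\circ$ which near $o$ equals $\log Q(z)$ for a positive definite quadratic form $Q$. Its critical set $C(x)$ is finite, and we put $M_x=M^\circ\setminus C(x)$. Let $J$ be the rotation by a right angle for $g$, which is defined up to sign. On $M_x$ we use the vector fields
\[
\partial_x=\nabla x/|\nabla x|^2,\qquad\partial_y=J\partial_x .
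\]
They need not commute. Near $o$ they form a uniformly smooth and uniformly nondegenerate frame in the inner charts.

An \emph{amplitude} for $x$ is a smooth function $a$ on $M^\circ$ which is positive on $M_x$ and vanishes to infinite order at $C(x)$. In a chart we divide $a$ by $\rho$, as we do for maps. We require that $a/\eta$ then has uniformly bounded derivatives of every order, including order zero, and a positive lower bound near $o$. In particular, $a^2dx^2\in\Y$.

For a metric $\hat g\in g+\Y$ let
\[
k(x,\hat g)=\Hess_{\hat g}x\,(J\nabla x,J\nabla x),\qquad\Gamma(x,\hat g)=\{k(x,\hat g)=0\}.
\]
The set $\Gamma(x,\hat g)$ consists of $C(x)$ and the points where the level curves of $x$ have zero geodesic curvature. Near $o$ these curves are small ellipses. Hence $k>0$ on a punctured neighborhood of $o$ that depends only on $x$ and on a bound for $\|\hat g-g\|_1$, and $\Gamma(x,\hat g)$ is compact.

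We call a vector $w$ \emph{compatible} with a vector $n\ne0$ if $w$ is not of the form $-sn$ with $s\ge0$. This is an open condition. It implies that every convex combination of $w$ and $n$ is nonzero and that $w$ is compatible with it. A pair $(F,x)$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] $F$ is a curved adapted embedding.
\item[(A2)] There is a smooth nowhere vanishing normal field $n$ on $M^\circ$ such that $B_F(v,v)$ is compatible with $n$ for all $p\in\Gamma(x,g_F)$ and all nonzero $v\in\ker dx_p$.
\end{enumerate}
At a critical point, (A2) concerns every tangent direction. Nothing is required of $n$ at $o$.

\subsection{Adding a rank-one tensor}
\begin{proposition}\label{prop:add}
Let $(F,x)$ be admissible and let $a$ be an amplitude for $x$. Let $\Gamma'\subset M_x$ be a compact set which meets each level set of $x$ in finitely many points. Then $F$ is a uniform limit of curved adapted embeddings $F_\tau$ with
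\[
g_{F_\tau}=\hat g:=g_F+a^2dx^2 .
\]
Each $F_\tau$ has a smooth nowhere vanishing normal field on $M^\circ$ with which $B_{F_\tau}(v,v)$ is compatible for all $p\in\Gamma'$ and all nonzero $v\in T_pM$.
\end{proposition}

\begin{proof}
Write $\Gamma=\Gamma(x,g_F)$, $X=\partial_xF$, $Y=\partial_yF$ and $Y_y=\partial_yY$. Angle brackets denote the mean over $\R/2\pi\mathbb Z$, and $\partial_t^{-1}$ denotes the primitive of mean zero.

\medskip\noindent\textbf{A frame for the plane of oscillation.}
The vectors $Y$ and $Y_y$ are independent on $M_x$. Off $\Gamma$ the tangential part of $Y_y$ is not parallel to $Y$, and on $\Gamma$ its normal part is nonzero by (A2). Let $P=\{Y,Y_y\}^\perp$, and let $X^P$ be the projection of $X$ to this plane. It is nonzero exactly where $B_F(\partial_y,\partial_y)\ne0$.

We construct a unit section $e_1$ of $P$ on $M_x$ that equals $X^P/|X^P|$ near $\Gamma$. By (A2) and convex interpolation, there is a nowhere vanishing normal field $\tilde n$ on $M_x$ that equals $B_F(\partial_y,\partial_y)$ near $\Gamma$. The planes
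\[
P_s=\big\{Y,\ Y_y+s\big(\tilde n-B_F(\partial_y,\partial_y)\big)\big\}^\perp,\qquad0\le s\le1,
\]
form a homotopy of plane bundles which is constant near $\Gamma$. The projection of $X$ to $P_1$ vanishes nowhere. Normalizing it and transporting it back to $s=0$ gives $e_1$.

Near $o$ we have $Y'',Y_y''=O(\eta)$ in the inner charts, while $Y'$ and $Y_y'$ are uniformly independent because the level curves are ellipses. Hence
\begin{equation}\label{eq:graph}
P=\{(\eta\,\Omega w,w):w\in\R^2\},\qquad X^P=O(\eta),
\end{equation}
where the matrix $\Omega$ and the vector $X^P/\eta$ are uniformly smooth functions of the position and of the normalized $2$-jet of $F$. So after a homotopy near $o$ we may assume that $e_1''$ is a positive multiple of $(z/r)^d$ there, for some $d\in\mathbb Z$, in complex notation. Then $e_1$ is uniformly smooth in the inner charts near $o$. Every value of $d$ is allowed, and this is why the normal Euler number imposes no condition.

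Complete $e_1$ to an orthonormal frame of $P$ with $\det(Y,Y_y,e_1,e_2)>0$. Reversing $\partial_y$ reverses $e_2$, so $\partial_ye_1\cdot e_2$ is a well-defined function on $M_x$. Put
\[
R=(|X^P|^2+a^2)^{1/2},\qquad m=X^P/R .
\]
Then $|m|<1$ on $M_x$, and $|m|$ stays away from $1$ near $o$. Near $C(x)$ let $\alpha$ be the small positive solution of $J_0(\alpha)=|m|$, where $J_0(\alpha)=\langle\cos(\alpha\cos s)\rangle$ is the Bessel function, as in \cite{CDS}. It is a smooth function of $a/|X^P|$ that vanishes at zero, and $\cos\alpha<|m|$. By a partition of unity, we find a smooth function $A$ on $M_x$ with
\begin{equation}\label{eq:A}
A>\arccos(m\cdot e_1),\qquad A<\tfrac\pi2\text{ on }\Gamma\cap M_x,\qquad A=\alpha\text{ near }C(x),\qquad A=2\pi\text{ near }o .
\end{equation}

Let $\mathcal K=K_{\hat g}\,|\partial_x\wedge\partial_y|^2_{\hat g}$. We twist the frame so that
\begin{equation}\label{eq:twist}
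R\,\partial_ye_1\cdot e_2>|\mathcal K|^{1/2}+|\partial_y(X-X^P)|+R\,|\partial_yA|\qquad\text{on }\Gamma'.
\end{equation}
A rotation by an angle $u$, which changes sign with $\partial_y$, adds $\partial_yu$ to $\partial_ye_1\cdot e_2$. Cover $\Gamma'$ by finitely many compact flow boxes of $\partial_y$ in $M_x$, with cutoffs $\chi_i$ that sum to one near $\Gamma'$. Let $0\le f\le\Lambda$ be smooth, equal to a large constant $\Lambda$ on $\Gamma'$, and supported in a closed neighborhood of $\Gamma'$. In the $i$-th box let $u_i$ be the integral of $f$ along the flow lines, starting from one side of the box. The length of the part of a flow line inside the neighborhood is an upper semicontinuous function of the line, and it decreases to zero as the neighborhood shrinks. By Dini's theorem, the $u_i$ tend to zero uniformly. Thus $u=\sum\chi_iu_i$ is arbitrarily small, while $\partial_yu$ is close to $\Lambda$ on $\Gamma'$. This gives \eqref{eq:twist} and preserves \eqref{eq:A}. The frame is unchanged near $C(x)$ and near $o$.

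\medskip\noindent\textbf{The velocity loop.}
The complexified orientation bundle of the open surface $M_x$ is trivial. Hence there is a smooth angle $\omega\in\R/2\pi\mathbb Z$ on $M_x$ which shifts by $\pi$ when $\partial_y$ is reversed. Near each puncture we may take it to be an integer multiple of the polar angle. The loop
\[
E=\cos\theta\,e_1+\sin\theta\,e_2,\qquad\theta=A\cos(s+\omega),\qquad s\in\R/2\pi\mathbb Z,
\]
is then well defined on $M_x$. By \eqref{eq:A}, $m$ lies in the interior of the convex hull of its image. So the function $\xi\mapsto\log\langle e^{\xi\cdot(E-m)}\rangle$ on $P$ is proper and has positive definite Hessian. Its minimizer $\xi$ depends smoothly on the data. We reparametrize the loop by $dt=e^{\xi\cdot E}ds/\langle e^{\xi\cdot E}\rangle$, with $t=0$ at $s=0$. From now on, means and derivatives refer to the variables $(p,t)$. Then $\langle E\rangle=m$, and
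\[
V=X-X^P+RE,\qquad U_1=\partial_t^{-1}(V-X)
\]
satisfy $U_1\in P$ and $|V|^2=|X|^2+a^2$. Near $C(x)$ we have $\xi=0$ and $t=s$.

We make the same construction for every adapted $G$ with $\|G-F\|_2$ small. The objects $X$, $Y$, $P$, $R$, $m$ are now computed from $G$. Near $C(x)$ we again use $e_1=X^P/|X^P|$ and $A=\alpha$. Elsewhere we keep $A$ and project the old $e_1$ to the new plane. The two prescriptions are joined by a fixed cutoff, and $e_1$ is normalized.

Then $U_1$ is a regular operator of order two near $F$, which also depends smoothly on $t$. On compact subsets of $M_x$ this is clear. Near $o$, the function $R/\eta$ is bounded above and below, and $(m,A)$ stays in a compact part of the allowed range. Hence $U_1/\eta$ is a uniformly smooth section of $P$, and \eqref{eq:graph} gives the claim.

Near a critical point, call a function of $p$, $t$ and a jet of $G$ \emph{tempered} if each of its derivatives grows at most like a negative power of the distance to that point. Call it \emph{flat} if all its derivatives decay faster than any power. By (A2) we have $|B_G(v,v)|\ge c|v|^2$ there. Hence $X$, $Y$, $Y_y$, $|Y\wedge Y_y|^{-1}$, $|X^P|^{-1}$ and the frame are tempered. Since $a$ is flat, so are $\alpha$, $V-X$ and $U_1$. Thus $U_1$ extends smoothly by zero.

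\medskip\noindent\textbf{Removal of the oscillating errors.}
Let $d_\tau=d+\tau^{-1}dx\,\partial_t$. For $Z=G+\sum_{i=1}^j\tau^iU_i(p,t)$ write
\[
d_\tau Z\cdot d_\tau Z-g_G-a^2dx^2=\sum_{i\ge0}\tau^i\D_i .
\]
We construct regular operators $U_j$, flat at $C(x)$, such that $\D_0=0$ and such that $\D_1,\dots,\D_{j-1}$ and $\D_{j,yy}$ do not depend on $t$. Subscripts denote components in the frame $\partial_x,\partial_y$. For $j=1$ this holds because $|V|^2=|X|^2+a^2$, $V\cdot Y=X\cdot Y$ and $Y\cdot\partial_yU_1=-Y_y\cdot U_1=0$.

Suppose it holds for $j$. Adding $\tau^{j+1}W$ to $Z$ does not affect the quantities already treated. It changes $\D_{j,xx}$, $\D_{j,xy}$ and $\D_{j+1,yy}$ by $2V\cdot W_t$, $Y\cdot W_t$ and $2Y\cdot\partial_yW$, respectively. Split $W=\bar W+W^P$ with $\bar W\in\operatorname{span}(Y,Y_y)$ and $W^P\in P$. The last two components become independent of $t$ if we define $\bar W$ by
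\[
Y\cdot\bar W=w:=-\partial_t^{-1}\big(\D_{j,xy}-\langle\D_{j,xy}\rangle\big),\qquad Y_y\cdot\bar W=\partial_yw+\tfrac12\D_{j+1,yy}.
\]
It remains to make $RE\cdot W^P_t-f$ independent of $t$, where $f=-\frac12\D_{j,xx}-V\cdot\bar W_t$. For any $\zeta\in P$ that does not depend on $t$, this is achieved by
\[
R\,W^P_t=fE+\zeta-\big(\zeta\cdot(E-m)\big)E .
\]
The right-hand side has mean $\langle fE\rangle+(\mathrm{Id}-\Sigma)\zeta$, where $\Sigma=\langle E\otimes E\rangle-m\otimes m$. The covariance $\Sigma$ is positive definite on $P$ and has trace $1-|m|^2\le1$, so $\mathrm{Id}-\Sigma$ is invertible. We choose $\zeta$ to make the mean vanish, take $W^P$ of mean zero, and put $U_{j+1}=W$. The result does not depend on the sign of $\partial_y$.

Near $C(x)$ the matrix $\Sigma$ is small, all coefficients in these formulas are tempered, and the $\D_i$ are flat. So $W$ is flat. Near $o$ the $\D_i$ carry a factor $\eta^2$, hence so do $\bar W$ and $f$. The inverse of $\mathrm{Id}-\Sigma$ is uniformly bounded there by compactness. Division by $R$ therefore leaves $W^P$ equal to $\eta$ times a uniformly smooth section of $P$. By \eqref{eq:graph}, $W$ is regular. This completes the induction.

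\medskip\noindent\textbf{The exact metric.}
Take $j=907$ and $\cR_\tau=\sum_{i=1}^{906}\tau^{i-1}\D_i$. Let $q$ exceed the orders of all the $U_i$ and $\D_i$ by $153$, and let $H_*$ and $G_\tau$ be given by Lemma~\ref{lem:slow}. Define $Z_\tau(p)=Z(p,x(p)/\tau)$ with $G=G_\tau$. Then
\begin{equation}\label{eq:Z}
\|Z_\tau\|_k\le C\tau^{1-k}\quad(1\le k\le153),\qquad\|\hat g-g_{Z_\tau}-\tau^{900}H_*\|_0=O(\tau^{907}).
\end{equation}
From here on, $X$, $Y$, $V$, $E$ and $U_1$ refer to $F$ again and are evaluated at $t=x/\tau$. Outside any fixed neighborhood of $C(x)$, up to errors that tend to zero uniformly after division by $\eta$,
\begin{equation}\label{eq:asym}
\partial_xZ_\tau\simeq V,\quad\partial_yZ_\tau\simeq Y,\quad\partial_y^2Z_\tau\simeq Y_y,\quad\partial_y\partial_xZ_\tau\simeq\partial_yV,\quad\tau\partial_x^2Z_\tau\simeq V_t .
\end{equation}
The component of $Y_y$ orthogonal to $V$ and $Y$ has length $R|Y\wedge Y_y|/|V\wedge Y|\ge c\eta$ there. So $|B_{Z_\tau}(\partial_y,\partial_y)|\ge c\eta/2$ for small $\tau$. In a chart around a critical point, for unit vectors $v\in\ker dx$,
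\begin{equation}\label{eq:crit}
dZ_\tau=dF+\partial_tU_1\,dx+o(1),\qquad d^2Z_\tau(v,v)=d^2F(v,v)+\partial_tU_1\,d^2x(v,v)+o(1).
\end{equation}
Since $U_1$ vanishes at that point, $B_{Z_\tau}(v,v)$ is close to $B_F(v,v)\ne0$ on a small neighborhood of it. Thus the $Z_\tau$ are curved, with a constant independent of $\tau$.

By \eqref{eq:Z}, Lemma~\ref{lem:exact} applies with $\kappa=\tau^3$. It gives adapted maps $F_\tau$ with $g_{F_\tau}=\hat g$ and $\|F_\tau-Z_\tau\|_3\le2\tau^{15}$. They are curved, they converge uniformly to $F$, and they also satisfy \eqref{eq:asym} and \eqref{eq:crit}.

\medskip\noindent\textbf{Injectivity.}
Since $F$ is injective and $F_\tau\to F$ uniformly, it suffices to show that each $p\in M$ has a fixed neighborhood on which $F_\tau$ is injective for small $\tau$. For $p=o$ and for $p\in C(x)$ this holds because $dF_\tau$ is uniformly close to $dF_p$ near $p$, by the bound on $\|F_\tau\|_1$ and by \eqref{eq:crit}.

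For $p\in M_x$ there is a vector $w\perp Y(p)$ with $w\cdot V(p,t)>0$ for all $t$. If $p\in\Gamma$, take $w=e_1$, so that $w\cdot V=R\cos\theta>0$ by \eqref{eq:A}. If $p\notin\Gamma$, take for $\pm w$ the component of $Y_y$ orthogonal to $Y$. Then $w\perp P$, so $w\cdot V=w\cdot X$, and this is nonzero because the level curve has nonzero geodesic curvature.

Now let $p_1,p_2$ be close to $p$, with coordinate difference $s_1\partial_x(p)+s_2\partial_y(p)$. Integrating \eqref{eq:asym} along the segment between them gives
\[
F_\tau(p_2)-F_\tau(p_1)=s_1\bar V+s_2Y(p)+\text{error},
\]
with $\bar V$ in the convex hull of $V(p,\cdot)$. The error is an arbitrarily small multiple of $|s_1|+|s_2|$ if the neighborhood and $\tau$ are small. Testing the main term with $w$ and with $Y(p)$ shows that its length is at least $c(|s_1|+|s_2|)$. Hence $F_\tau$ is an embedding.

\medskip\noindent\textbf{The new normal field.}
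Abbreviate $B=B_{F_\tau}$. We have seen that $B_{yy}$ does not vanish on $M_x$. On small discs around $C(x)$ that are disjoint from $\Gamma'$, it is compatible with the normal projection of $n$, by (A2) and \eqref{eq:crit}. Convex interpolation on these discs gives a smooth nowhere vanishing normal field on $M^\circ$ that equals $B_{yy}$ on $\Gamma'$.

Suppose that along a sequence $\tau\to0$ there are points of $\Gamma'$ and nonzero vectors $v$ such that $B(v,v)$ is a nonpositive multiple of $B_{yy}$. We may write $v=\partial_x+s\partial_y$, and we may assume that the points and the values $t=x/\tau$ modulo $2\pi$ converge. The Gauss equation reads
\[
B(v,v)\cdot B_{yy}=\mathcal K+|B_{xy}+sB_{yy}|^2 ,
\]
so $|B_{xy}+sB_{yy}|\le|\mathcal K|^{1/2}$. By \eqref{eq:asym}, $B_{xy}$ is bounded, and hence so is $s$. Let $\nu$ be a unit normal orthogonal to $B_{yy}$. Then $|B_{xy}\cdot\nu|\le|\mathcal K|^{1/2}$, and $B_{xx}\cdot\nu=-2sB_{xy}\cdot\nu$ is bounded.

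By \eqref{eq:asym}, $\nu$ converges up to sign to $E^\perp=-\sin\theta\,e_1+\cos\theta\,e_2$. In the limit we obtain
\[
R\theta_t=V_t\cdot E^\perp=0,\qquad|\partial_yV\cdot E^\perp|\le|\mathcal K|^{1/2}.
\]
The first equation says that the loop is at a turning point, where $\theta=\pm A$ and $\partial_y\theta=\pm\partial_yA$. Therefore
\[
\partial_yV\cdot E^\perp=\partial_y(X-X^P)\cdot E^\perp\pm R\,\partial_yA+R\,\partial_ye_1\cdot e_2 ,
\]
which exceeds $|\mathcal K|^{1/2}$ by \eqref{eq:twist}. This contradiction finishes the proof.
\end{proof}

\section{Construction of the embedding}\label{sec:global}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be a smooth strictly short embedding. We change it finitely many times, each time by an arbitrarily small amount in the uniform norm.

\medskip\noindent\textbf{An adapted short embedding.}
After a $C^1$-small change and a choice of Euclidean coordinates in $\R^4$, we have $F=(Sz,0)$ near $o$, with $S$ symmetric and $0<S<\mathrm{Id}$. Choose a $C^1$ diffeomorphism $\Psi$ of $\R^2$, smooth and with operator norm $|d\Psi|<1$ off the origin, such that
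\[
\Psi(z)=(1-r^{2+2\beta})z\ \text{ for small }r,\qquad\Psi(z)=Sz\ \text{ for }r\ge r_1 .
\]
To obtain it, continue the first formula as $f(r)z$, with $f$ nonincreasing, $(rf)'>0$ and $f$ eventually constant. Then interpolate linearly from this constant to $S$, slowly in $\log r$. The result is a proper local diffeomorphism of the plane, hence a diffeomorphism.

For small $\varsigma$, replace $Sz$ by $\varsigma\Psi(z/\varsigma)$. This only reparametrizes the disc $r\le\varsigma r_1$. On that disc the Euclidean metric exceeds $g_F$ by at least $c(r/\varsigma)^{2+2\beta}$, which dominates $g_{ij}-\delta_{ij}$. So $F$ is now adapted, and $h=g-g_F\in\Y$ is positive. Next add to the third component a small multiple of $r^{2+\beta}$, cut off away from $o$. This keeps $h$ positive and $F$ embedded. It gives $|\hat B|\ge c$ near $o$, since the Hessian of $r^{2+\beta}$ is comparable to $r^\beta\mathrm{Id}$.

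\medskip\noindent\textbf{Choice of the phases.}
Put $g_s=g_F+sh$ for $0\le s\le1$. We choose phases $x_j$, $j\in\mathbb Z/N\mathbb Z$, with the following properties.
\begin{enumerate}
\item[(P1)] At every point, three of the tensors $dx_j^2$ form a basis in which $\eta^{-2}h$ has positive coefficients, with uniform lower bounds for the coefficients and for the absolute value of the determinant of the basis.
\item[(P2)] $k(x_{j+1},g_s)\ne0$ on $C(x_j)$, for all $j$ and $s$.
\end{enumerate}
The tensor $\eta^{-2}h$ stays in a compact set of positive definite matrices. So (P1) holds if at each point the differentials $dx_j$ of length at least $c$ span a sufficiently dense set of lines. For $z\ne0$, the covectors $d\log Q(z)$ span all lines but one as $Q$ varies. By homogeneity and compactness of the circle, finitely many $Q$ therefore suffice near $o$. Finitely many further phases serve the remaining compact set.

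For (P2), first make the critical sets disjoint. Then, in coordinates $w$ centered at a point of $C(x_j)$, add to $x_{j+1}$ a term
\begin{equation}\label{eq:bump}
\Lambda\,\chi(w/\varsigma)\,|w|^2 ,
\end{equation}
where $\chi$ is a cutoff equal to one near the origin. For large $\Lambda$ this makes $k(x_{j+1},g_s)$ positive at that point for all $s$. For small $\varsigma$ it preserves (P1) and the critical sets.

Fix a compact set $M_1\subset M^\circ$ whose interior contains all the sets $\Gamma(x_j,g_s)$. This property, (P1) and (P2) are stable under changes that are supported in a given compact subset of $M^\circ$ and are $C^1$-small for $g_F$ and $C^2$-small for the phases.

\medskip\noindent\textbf{Admissibility for the first phase.}
Since $M^\circ$ is homotopy equivalent to a graph, $F$ has a smooth nowhere vanishing normal field $n$ on $M^\circ$. We arrange that
\begin{equation}\label{eq:comp}
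B_F(v,v)\text{ is compatible with }n\text{ for all nonzero }v\in\ker dx_0
\end{equation}
at all points of $M_1$. To do so we add to $F$ compactly supported normal fields $u$ which tend to zero in $C^1$ and stay bounded in $C^2$ as $\varsigma\to0$. Such a field changes the metric by $-2u\cdot B_F+du\cdot du$, which tends to zero in $C^1$. It changes $B_F$ by the normal part of $d^2u$, up to $o(1)$. After each change we project $n$ to the new normal bundle.

First take for $u$ the function \eqref{eq:bump} times $n$, at each point of $C(x_0)$. For large $\Lambda$ this makes $B_F\cdot n$ positive definite there, so \eqref{eq:comp} holds on a compact neighborhood of $C(x_0)$.

Now suppose that \eqref{eq:comp} holds on a compact set $D$, and let $D'$ be a compact subset of a flow box of the field $\partial_y$ of $x_0$, with flow coordinate $y$. Let $\chi\ge0$ be a cutoff in the box that equals one on $D'$. By convex interpolation we may assume that $n=B_F(\partial_y,\partial_y)$ on $D\cap\operatorname{supp}\chi$. Identify the normal planes over the box with $\mathbb C$. The first positive zero $j_0$ of $J_0$ is less than $\pi$, and there is a periodic function $\Theta$ with $\Theta''(t)=e^{ij_0\cos t}$. The field $u=\Lambda\varsigma^2\chi\,\Theta(y/\varsigma)\,n$ changes $B_F(\partial_y,\partial_y)$ to
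\[
B_F(\partial_y,\partial_y)+\Lambda\chi\,e^{ij_0\cos(y/\varsigma)}n+o(1).
\]
Since $j_0<\pi$, this vector is compatible with $n$ on $D$ for every $\Lambda$, and on $D'$ for large $\Lambda$, once $\varsigma$ is small. Finitely many such steps give \eqref{eq:comp} on $M_1$.

Finally, $B_F=0$ is a condition of codimension six on the $2$-jet, and it does not occur near $o$. A generic, $C^2$-small, compactly supported perturbation therefore makes $F$ curved. Now $(F,x_0)$ is admissible. We redefine $h$ and $g_s$ with this $F$.

\medskip\noindent\textbf{General position.}
By a $C^\infty$-small, compactly supported change of the phases, which preserves all of the above, we achieve one more property.
\begin{enumerate}
\item[(P3)] For all $j$ and $s$, with $k=k(x_{j+1},g_s)$ and with $\partial_y$ belonging to $x_j$, the functions $k$, $\partial_yk$, $\partial_y^2k$, $\partial_y^3k$ have no common zero in $M_{x_j}$.
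\end{enumerate}
Where $dx_{j+1}\ne0$, the highest derivative of $x_{j+1}$ in $\partial_y^ik$ is
\[
d^{\,i+2}x_{j+1}(\partial_y,\dots,\partial_y,J\nabla x_{j+1},J\nabla x_{j+1}),
\]
a nonzero linear function of the derivatives of order $i+2$. The four equations thus define a submanifold of codimension four in the product of $[0,1]$ with the space of $5$-jets of the phases. Since $[0,1]\times M$ has dimension three, generic phases miss it over $M_1$, by the transversality theorem. At a critical point of $x_{j+1}$ with Hessian $T$, we have $k=\det T\cdot T(w,w)+O(|w|^3)$ in normal coordinates $w$ for $g$, whatever the value of $s$. Generically $T(\partial_y,\partial_y)\ne0$, and then $\partial_y^2k\ne0$ there. This proves (P3).

By compactness, (P2) and (P3) remain true for every metric $\hat g\in g+\Y$ that is close enough to some $g_s$ in $\|\cdot\|_4$. For such $\hat g$, the set $\Gamma(x_{j+1},\hat g)$ is a compact subset of $M_{x_j}$ that meets each level set of $x_j$ in finitely many points.

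\medskip\noindent\textbf{Adding the missing metric.}
Choose any amplitudes $\alpha_j$ for the $x_j$. For small $c>0$, the tensor $h-c\sum\alpha_j^2dx_j^2$ still satisfies (P1). With a partition of unity of uniform mesh in the charts, we write it as $\sum b_jdx_j^2$. Here $b_j\ge0$ vanishes near $C(x_j)$, and $b_j/\eta^2$ is uniformly smooth in the rescaled charts. Then the functions $a_j=(b_j+c\alpha_j^2)^{1/2}$ are amplitudes, and $h=\sum a_j^2dx_j^2$.

For a large integer $L$, add the tensors $L^{-1}a_j^2dx_j^2$ to $g_F$ one at a time, running $L$ times through $j=0,\dots,N-1$. Every partial sum is within $O(1/L)$ of some $g_s$ in $\|\cdot\|_4$, and the last one is $g$. We realize each addition by Proposition~\ref{prop:add}, with $\Gamma'=\Gamma(x_{j+1},\hat g)$, where $\hat g$ is the partial sum being produced. The resulting embedding is admissible for the next phase, so the process continues. After $LN$ steps we have an adapted isometric embedding, as close to $F$ as we wish.
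\end{proof}

\section{Consequences for the projective plane and for the loss}\label{sec:cons}
The normal Euler number $e(\phi)$ of a $C^1$ immersion $\phi\colon M\to\R^4$ is the sum of the indices of a normal field with isolated zeros. It does not change under $C^1$-small perturbations. Whitney's congruence \cite{Whitney} states that $e(\phi)\equiv2\chi(M)$ modulo $4$ for embeddings, where $\chi(M)$ is the Euler characteristic. Thus $|e(\phi)|\ge2$ for every embedded projective plane.

\begin{proof}[Proof of Theorem~\ref{thm:rp2}]
By the Gauss--Bonnet theorem, $K$ is positive somewhere. If it is not positive everywhere, it has a zero $o$, and $K=O(r)$. Theorem~\ref{thm:main} with $\beta=\frac12$ gives an embedding with $\partial^2\phi=O(r^{1/2})$ and $\partial^3\phi=O(r^{-1/2})$, so $\phi\in C^{2,1/2}$. If $\min K=0$, then $K=O(r^2)$ at a zero, and $\beta=1$ gives $\phi\in C^{2,1}$.

For the obstructions, let $\phi$ be a $C^2$ isometric immersion. The Gauss equation holds for $\phi$, because the coordinate identity
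\[
\phi_{11}\cdot\phi_{22}-|\phi_{12}|^2=\partial_{12}(g_\phi)_{12}-\tfrac12\partial_{11}(g_\phi)_{22}-\tfrac12\partial_{22}(g_\phi)_{11}
\]
passes to $C^2$ limits in the sense of distributions. Hence the normal field $\Delta\phi=\operatorname{tr}B_\phi$ satisfies
\[
|\Delta\phi|^2=2K+|B_\phi|^2\ge2K .
\]
If $K>0$, it has no zero, so $e(\phi)=0$ and $\phi$ is not an embedding. This is the argument of \cite{GR}, and it completes (a).

In the second part of (b) we get $|\Delta\phi|\ge cr$. If $\phi\in C^3$, the field $\Delta\phi$ is of class $C^1$. It then has either no zero or a single zero with invertible derivative. Thus $|e(\phi)|\le1$, and again $\phi$ is not an embedding.

For (c), recall that for a smooth immersion $2\pi e(\phi)$ is the integral of the normal curvature. By the Ricci equation, the integrand is a quadratic form in $\Hess\phi$ whose coefficients depend smoothly on the injective map $d\phi$. By mollification, the formula also holds for $C^{1,1}$ immersions. For isometric immersions $d\phi$ stays in a compact set of injective maps, so the integral is continuous under strong $H^2$ convergence. It vanishes for $C^2$ isometric immersions and does not vanish for embeddings.
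\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Take $\phi$ from Theorem~\ref{thm:main} with $\beta=0$. It maps every unit speed geodesic to a unit speed curve $c$ whose velocity is Lipschitz with a fixed constant $L$. Hence the second difference quotient in $\mathcal E^{\mathcal S}$ is at most $L$ in norm. Moreover, $c'(s)\cdot c'(0)\ge1-L^2s^2/2$, so the first difference quotient has length between $1-L^2\epsilon^2/6$ and $1$. Since $\gamma(s)\le C(1-s)^2$ on $[0,1]$, the first claim follows.

We also have $\mathcal E[\phi]\le L^2\lambda$. Mollifications of $\phi$ converge in $C^1$ and in $H^2$, so they are eventually smooth embeddings whose loss tends to $\mathcal E[\phi]$. This gives the upper bound for the infimum. For the lower bound, let $\psi$ be any smooth map and put $b=\int_{SM}|\Hess\psi(v,v)|^2dv$. On a closed manifold, $\|d\psi\|_{L^2}^2\le C\|\Delta\psi\|_{L^2}^2\le C'b$. Since $\gamma(s)\ge c_1-c_2s^2$ for some $c_1,c_2>0$, we get $\mathcal E[\psi]\ge\max(c_1-C''b,0)+\lambda b\ge\lambda/C$ for $\lambda\le1$.
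\end{proof}

\section{Some open questions}
Theorem~\ref{thm:rp2} settles which projective planes have a $C^2$ isometric embedding into $\R^4$. It does not give the best regularity when the curvature is nonnegative and has several zeros or a degenerate one, since the index argument then no longer applies.

Our constants are not effective. It would be interesting to know the least bending energy of an isometric embedding of the round projective plane into $\R^4$, whether it is attained, and how many singular points a minimizer has.

Finally, Corollary~\ref{cor:loss} only concerns the existence of good embeddings. The loss does not penalize self-intersections, so we do not claim that its minimizers are embedded or that training finds the maps constructed here.

\end{document}
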